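# Exact Stability Conditions for Tube-Based Zonotopic Data-Driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error tube of zonotopic data-driven predictive control, for a linear system with a given feedback gain and a full-dimensional noise zonotope. Russo and Proutiere showed that a common quadratic Lyapunov function yields an invariant error zonotope. We replace their hypothesis with a necessary and sufficient one. In dimension $n\le2$, it is equivalent to boundedness of the error sets. In higher dimensions it is not, and the corresponding noise bounds can differ by a factor $\Omega(\sqrt n/\log n)$. We then show that the tube computed with the standard zonotope product, without order reduction, has a closed form with linearly many generators. It is bounded exactly when an explicit series is below one, which a common quadratic Lyapunov function does not ensure. Finally, we give a tube that is never larger and is bounded whenever each closed-loop matrix in the model set is Schur stable.

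## I. Introduction

Predictive controllers are increasingly designed from measured trajectories. When the noise is bounded, the models that explain a trajectory can be enclosed in a matrix zonotope [2], and constraints can be enforced on the resulting reachable sets [3].

Russo and Proutiere [1] turned this idea into a tube-based scheme, in which a gain $K$ keeps the state close to a nominal trajectory. Their stability result [1, Lemma 5] provides an invariant zonotope for the error, assuming that the closed-loop matrices share a quadratic Lyapunov function. It does not say how far this assumption can be weakened. Moreover, its proof concerns exact products of sets, whereas implementations enclose each product in a zonotope.

In this work, we determine the exact conditions for a given gain. We first characterize the existence of an invariant zonotope (Theorem 1). We then solve the computed recursion in closed form, find its stability threshold, and compare that threshold with quadratic stability (Theorems 2 and 3). The closed form leads to a tube that needs only Schur stability of the individual models (Theorem 4). We close with examples that separate the condition of Theorem 1, by a polynomial factor, from both quadratic stability and boundedness of the error sets (Theorem 5).

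## II. Related work

Farjadnia et al. [4] add recursive feasibility to the approach of [1]. They treat the model mismatch as a fixed additive disturbance, retain the common Lyapunov function, and name its relaxation as future work. Zhang et al. [5] and Ghiasi et al. [6] give sufficient conditions for contractivity of a prescribed constrained zonotope or polytope. In contrast, we characterize when any invariant zonotope exists. Xie and Alanwar [7] use the rank-one form of the data-driven generators, and address the exponential growth in their number by order reduction. We show that this growth can be removed without changing the sets.

Exponentially stable linear inclusions always admit contractive polytopes [8], and the circle criterion can be arbitrarily conservative [9]. Neither fact settles the case of zonotopes. Our criterion is analogous to the dual certificates for sum-of-squares Lyapunov functions in [10]. Excluding zonotopes through inequalities between support functions is a classical idea [11].

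Absorbing model errors into scaled disturbances is familiar from $\ell_1$ robust control [12] and robust MPC [13]. The proof of Theorem 3 combines the Gaussian estimate behind the matrix cube theorem [14] with the peak-gain argument of Boyd and Doyle [15], and adapts their all-pass example. The multi-step contraction in Theorem 4 is used for a single known matrix in [16].

## III. Problem Statement and Preliminaries

### A. Set Representations

We write $\langle c,[v_1,\dots,v_p]\rangle=\{c+\sum_k\beta_kv_k:|\beta_k|\le1\}$ for a zonotope, $+$ for the Minkowski sum, and $\mathbf e_i$ for the standard basis vectors. A zonotope $\mathcal Z$ centered at the origin has support function $\sigma_{\mathcal Z}(y)=\sum_k|y^\top v_k|$.

**Definition 1 (Contractive zonotope).** A full-dimensional zonotope $\mathcal Z$ centered at the origin is $\lambda$-contractive for a set of matrices $\mathcal M$ if $G\mathcal Z\subseteq\lambda\mathcal Z$ for all $G\in\mathcal M$. Equivalently, $\sigma_{\mathcal Z}(G^\top y)\le\lambda\sigma_{\mathcal Z}(y)$ for all $G\in\mathcal M$ and all $y$.

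The exact product $\mathcal M\mathcal Z=\{Gz:G\in\mathcal M,z\in\mathcal Z\}$ need not be convex. For a matrix zonotope with center $C$ and generators $G^{(l)}$, its standard enclosure [2] is
$$\mathcal M\boxtimes\langle c,[v_k]_k\rangle=\big\langle Cc,\ \big[[Cv_k]_k,\ [G^{(l)}c]_l,\ [G^{(l)}v_k]_{l,k}\big]\big\rangle .$$

### B. Problem Statement

**Model.** Consider $x_{t+1}=A_0x_t+B_0u_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $\Theta_0=[A_0\ B_0]$. The noise lies in $\mathcal Z_w=c_w+W$, where $W=\langle0,G_w\rangle$ has generators $g_1,\dots,g_{\gamma_w}$ and $0\in\mathcal Z_w$. From a trajectory of length $T$, form the matrix $D$ with columns $(x_t,u_t)$ and the matrix $X_+$ with columns $x_{t+1}$.

**Assumption 1.** Both $D$ and $G_w$ have full row rank.

We make this assumption throughout. Let $\hat\Theta=(X_+-c_w\mathbf 1^\top)D^\dagger$. By [2], $\Theta_0$ belongs to
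$$\mathcal M_{\mathcal D}=\{\hat\Theta+G_w\beta D^\dagger:|\beta|\le1\},$$
where $|\beta|$ is the largest absolute entry of the matrix $\beta$.

**Error dynamics.** Fix a gain $K$ and a nominal model $\bar\Theta\in\mathcal M_{\mathcal D}$. A nominal trajectory $\bar z_t=(\bar x_t,\bar u_t)$ obeys $\bar x_{t+1}=\bar\Theta\bar z_t$ and stays in the constraint zonotope $\mathcal Z_x\times\mathcal Z_u$. With $e_t=x_t-\bar x_t$ and $u_t=\bar u_t+Ke_t$,
$$e_{t+1}=G_0e_t+(\Theta_0-\bar\Theta)\bar z_t+w_t. \tag{1}$$
The matrix $G_0=A_0+B_0K$ lies in
$$\mathcal M=\{C+G_w\beta H:|\beta|\le1\},\qquad C=\hat\Theta\begin{bmatrix}I\\K\end{bmatrix},\quad H=D^\dagger\begin{bmatrix}I\\K\end{bmatrix}. \tag{2}$$
The matrix $H$ has rank $n$. If its rows are $h_j^\top$, the generators of $\mathcal M$ are $g_ih_j^\top$. Since the rows of $\beta$ vary independently, every $v\in\mathbb R^T$ satisfies
$$\{G_w\beta v:|\beta|\le1\}=\|v\|_1W. \tag{3}$$
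We write $\mathcal M^\tau$ for (2) with the noise bound multiplied by $\tau$, that is, with $\tau G_w$ in place of $G_w$.

**Problem statement.** Let $\mathcal M_\Delta=\mathcal M_{\mathcal D}-\bar\Theta$ and $V=\mathcal M_\Delta(\mathcal Z_x\times\mathcal Z_u)+\mathcal Z_w$. The *error sets* are $E_0=\{0\}$ and $E_{t+1}=\mathcal ME_t+V$. A set $S$ is *invariant* if $0\in S$ and $\mathcal MS+V\subseteq S$, in which case it contains every $E_t$. Lemma 5 of [1] gives an invariant zonotope under the condition
$$\exists P\succ0:\quad G^\top PG-P\prec0\quad\text{for all }G\in\mathcal M. \tag{Q}$$
We seek exact replacements for (Q). The next lemma ensures that our examples arise from data.

**Lemma 1 (Realization).** Every set $\{C+G_w\beta H:|\beta|\le1\}$ with $\operatorname{rank}G_w=\operatorname{rank}H=n$ arises as (2) from one noise-free trajectory of some system, with $K=0$ and $c_w=0$.

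*Proof.* Let $v_1,\dots,v_m$ be the columns of $H^\dagger$, and let $v_{m+1}=0$. Set $A_0=C$ and $B_0\mathbf e_j=v_{j+1}-C^2v_j$. Start at $v_1$ and apply the inputs $0,\mathbf e_1,\dots,0,\mathbf e_m$. The states are $v_1,Cv_1,v_2,Cv_2,\dots$, so after reordering columns,
$$D=\begin{bmatrix}H^\dagger&CH^\dagger\\0&I\end{bmatrix}.$$
This matrix has full row rank, and $\hat\Theta=\Theta_0$. The minimum-norm solution of $DY=[I;0]$ is $[H;0]$. Its zero rows do not affect (2). ∎

## IV. Method

We first treat invariance, and then turn to the tube that is computed online.

### A. Existence of an Invariant Zonotope

The relevant quantity measures how much a zonotope can expand when each generator is mapped by its own matrix.

**Definition 2 (Zonotopic radius).** For a compact set of matrices $\mathcal M$, let $\zeta(\mathcal M)$ be the supremum of the $\lambda\ge0$ for which there are finitely many $G_l\in\mathcal M$ and $y_l\in\mathbb R^n$, with the $y_l$ not all zero, such that $\lambda\langle0,[y_l]_l\rangle\subseteq\langle0,[G_l^\top y_l]_l\rangle$. Equivalently,
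$$\lambda\sum_l|y_l^\top v|\le\sum_l|y_l^\top G_lv|\qquad\text{for all }v\in\mathbb R^n. \tag{4}$$

**Lemma 2 (Duality).** $\zeta(\mathcal M)$ is the infimum of the $\lambda>0$ for which a $\lambda$-contractive zonotope exists.

*Proof.* Suppose that (4) holds and that $\mathcal Z$ is $\mu$-contractive. Summing (4) over the generators of $\mathcal Z$ gives
$$\lambda\sum_l\sigma_{\mathcal Z}(y_l)\le\sum_l\sigma_{\mathcal Z}(G_l^\top y_l)\le\mu\sum_l\sigma_{\mathcal Z}(y_l).$$
Hence $\zeta(\mathcal M)\le\mu$.

Conversely, fix $\lambda>\zeta(\mathcal M)$. Consider the zero-sum game with payoff
$$|y^\top Gv|-\lambda|y^\top v|, \tag{5}$$
where the minimizer picks a unit vector $v$, and the maximizer picks $G\in\mathcal M$ and a unit vector $y$. The payoff is continuous and the strategy sets are compact. By the minimax theorem, the game has a value and optimal mixed strategies.

Suppose the value is nonnegative. Then, for some probability measure $\nu$ on the pairs $(G,y)$, the seminorms
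$$\phi(v)=\int|y^\top v|\,d\nu,\qquad \psi(v)=\int|y^\top Gv|\,d\nu$$
satisfy $\psi\ge\lambda\phi$. Approximate $\nu$ by measures on finite subsets of its support. The resulting seminorms $\phi',\psi'$ converge uniformly on the sphere, and vanish on the kernels of $\phi,\psi$, respectively. Passing to the quotients by these kernels, we obtain $\phi'\le(1+\epsilon)\phi$ and $\psi'\ge(1-\epsilon)\psi$ for any prescribed $\epsilon\in(0,1)$. Thus (4) holds with $\lambda(1-\epsilon)/(1+\epsilon)$. For small $\epsilon$, this contradicts $\lambda>\zeta(\mathcal M)$.

The value is therefore negative. By uniform continuity, some finitely supported strategy, with masses $p_k$ at $v_k$, has negative payoff against every $(G,y)$. The zonotope $\mathcal Z=\langle0,[p_kv_k]_k\rangle$ then satisfies $\sigma_{\mathcal Z}(G^\top y)<\lambda\sigma_{\mathcal Z}(y)$ for all $y\ne0$. It is thus full-dimensional and $\lambda$-contractive. ∎

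**Theorem 1 (Stability of the error zonotope).** Let $\zeta=\zeta(\mathcal M)$.

1. An invariant zonotope exists if and only if $\zeta<1$. In that case there is one with $O\big(n\log(2n)/(1-\zeta)^2\big)$ generators.
2. Condition (Q) implies $\zeta<1$.
3. For $n\le2$, we have $\zeta<1$ if and only if the sets $E_t$ are uniformly bounded.

*Proof.* 1) Let $\zeta<1$ and $\epsilon=(1-\zeta)/4$. Lemma 2 gives a $(\zeta+\epsilon)$-contractive zonotope $\mathcal Z$. By Talagrand's theorem [17], every centered zonotope $\mathcal Z\subset\mathbb R^n$ admits a centered zonotope $\mathcal Z'$ with $O(\epsilon^{-2}n\log(2n))$ generators and $\mathcal Z\subseteq\mathcal Z'\subseteq(1+\epsilon)\mathcal Z$. Since $(1+\epsilon)(\zeta+\epsilon)\le(1+\zeta)/2$, this $\mathcal Z'$ is $\frac{1+\zeta}2$-contractive. Scale it so that $V\subseteq\frac{1-\zeta}2\mathcal Z'$. It is then invariant.

Conversely, let $S$ be any compact convex invariant set, and let $S_0=(S-S)/2$. As $V$ contains a translate of $W$, we have $GS_0+W\subseteq S_0$ for all $G\in\mathcal M$. Thus $S_0$ is full-dimensional. Also $W\supseteq\epsilon' S_0$ for some $\epsilon'\in(0,1)$, so comparing support functions gives
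$$GS_0\subseteq(1-\epsilon')S_0\qquad\text{for all }G\in\mathcal M. \tag{6}$$
If $S$ is a zonotope, so is $S_0$, and Lemma 2 gives $\zeta<1$.

2) By Lemma 2, $\zeta$ is unchanged by a change of coordinates, so take $P=I$. Averaging (4) over a standard Gaussian $v$ gives $\lambda\sum_l\|y_l\|_2\le\sum_l\|G_l^\top y_l\|_2$. Hence $\zeta\le\max_{G\in\mathcal M}\|G\|_2<1$.

3) If the $E_t$ are uniformly bounded, the closed convex hull $S$ of their union is compact and invariant, so (6) holds. A close enough symmetric polytopic approximation of $S_0$ is still contracted. For $n\le2$, every centrally symmetric polytope is a zonotope, so $\zeta<1$. The converse follows from part 1. ∎

Part 2 and the sufficiency in part 1 do not use the rank of $G_w$, so they recover [1, Lemma 5] in full.

The proof of Lemma 2 also gives a test: $\zeta<1$ exactly when the game (5) with $\lambda=1$ has negative value. Restricting both players to $\epsilon$-nets gives a linear program that approximates this value within $O(\epsilon)$. Refining the nets therefore detects every instance with $\zeta<1$, although their size grows exponentially with the dimension.

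### B. The Computed Error Zonotope

With the standard enclosure and no order reduction, the recursion of [1] reads
$$\hat{\mathcal Z}_{t+1}=\mathcal M\boxtimes\hat{\mathcal Z}_t+\mathcal M_\Delta\bar z_t+\mathcal Z_w,\qquad\hat{\mathcal Z}_0=\{e_0\}.$$
As written, each step multiplies the number of generators by at least $1+T\gamma_w$. Define
$$a_k=\sum_i\|HC^kg_i\|_1,\qquad\kappa=\sum_{k\ge0}a_k\in(0,\infty],$$
and, with $c_0=e_0$,
$$c_{t+1}=Cc_t+(\hat\Theta-\bar\Theta)\bar z_t+c_w,\qquad r_t=1+\|D^\dagger\bar z_t\|_1+\|Hc_t\|_1.$$

**Theorem 2 (Closed form and stability threshold).** For every nominal trajectory,
$$\hat{\mathcal Z}_t=c_t+\sum_{k<t}s_kC^{t-1-k}W,\qquad s_t=r_t+\sum_{k<t}a_{t-1-k}s_k. \tag{7}$$
In particular, $t\gamma_w$ generators suffice. The sets $\hat{\mathcal Z}_t$ are uniformly bounded if and only if $\kappa<1$.

*Proof.* Each vector $g_ih_j^\top v$ is parallel to $g_i$. Merging parallel generators gives
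$$\mathcal M\boxtimes\mathcal Z=C\mathcal Z+\Big(\|Hc\|_1+\sum_k\|Hv_k\|_1\Big)W\qquad\text{for }\mathcal Z=\langle c,[v_k]_k\rangle.$$
The right side is unchanged when parallel generators of $\mathcal Z$ are merged. By (3), $\mathcal M_\Delta\bar z_t=(\hat\Theta-\bar\Theta)\bar z_t+\|D^\dagger\bar z_t\|_1W$. Induction now gives (7).

If $\kappa<1$, then $HC^kG_w\to0$, so $C$ is Schur stable by the rank conditions. Hence $c_t$ and $r_t$ are bounded, and induction gives $s_t\le\sup_kr_k/(1-\kappa)$. The sets (7) are therefore bounded.

Conversely, $\hat{\mathcal Z}_{t+1}$ contains a translate of $s_tW$. If the sets are bounded, then $\underline s=\liminf s_t$ lies in $[1,\infty)$. Fatou's lemma applied to (7) gives $\underline s\ge1+\kappa\underline s$, so $\kappa<1$. ∎

**Computational simplification.** The set $\bar x_t+\hat{\mathcal Z}_t$ lies in a half-space $\{x:f^\top x\le f_0\}$ exactly when
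$$f^\top(\bar x_t+c_t)+\sum_{k<t}s_k\,\sigma_W\big((C^{t-1-k})^\top f\big)\le f_0.$$
Input constraints are handled in the same way. Each $s_k$ is a nonnegative combination of $r_0,\dots,r_k$, which involve only $\ell_1$ norms of affine functions of the nominal inputs. When the constraint sets are given by half-spaces, the tube constraints over a horizon $N$ thus have an exact linear description with $O(NT)$ auxiliary variables.

**Theorem 3 (Comparison with quadratic stability).** If $\kappa<1$, then (Q) holds. If (Q) holds, then $\kappa\le\pi n$. For every $n$ and every $\kappa_0<2n-1$, there are data and a gain satisfying (Q) with $\kappa>\kappa_0$.

In particular, for every $n\ge2$ the computed tube can diverge under (Q).

*Proof.* Let $\kappa<1$. Put $a_{ki}=\|HC^kg_i\|_1$ and $\alpha_{ki}=\sum_{l\ge k}a_{li}$, and define, over finite representations,
$$q(x)=\inf\Big\{\sum\alpha_{ki}u_{ki}^2:\ x=\sum u_{ki}C^kg_i\Big\}.$$
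This is a nonnegative quadratic form on $\mathbb R^n$, being a quotient of one. For any representation of $x$, Cauchy–Schwarz gives $\|Hx\|_1^2\le\kappa\sum a_{ki}u_{ki}^2$. For $G\in\mathcal M$,
$$Gx=\sum u_{ki}C^{k+1}g_i+\sum_iu_i'g_i,\qquad|u_i'|\le\|Hx\|_1.$$
Using $\alpha_{k+1,i}=\alpha_{ki}-a_{ki}$ and $\sum_i\alpha_{0i}=\kappa$, we obtain
$$q(Gx)\le q(x)-(\kappa^{-1}-\kappa)\|Hx\|_1^2.$$
Since $H$ has rank $n$, the form $q$ is positive definite and (Q) holds.

Next assume (Q), in coordinates where $P=I$. Maximizing $y^\top Gx$ over $\mathcal M$ gives, for all $x,y$,
$$\sum_{i,j}|g_i^\top y|\,|h_j^\top x|\le\tfrac12\big(\|x\|_2^2+\|y\|_2^2\big)-y^\top Cx. \tag{8}$$
Let $X=\sum_kC^k(C^k)^\top$ and $Y=\sum_k(C^k)^\top C^k$. Take independent $\xi\sim\mathcal N(0,X)$ and $\eta\sim\mathcal N(0,Y)$, and set $x=\xi+C^\top\eta$ and $y=C\xi+\eta$. The right side of (8) has expectation
$$\tfrac12\operatorname{tr}(X-CXC^\top)+\tfrac12\operatorname{tr}(Y-C^\top YC)=n.$$
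For jointly Gaussian standard variables with correlation $\varrho$, the mean absolute product is $\frac2\pi(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho)\ge\frac2\pi$. The covariances of $x$ and $y$ dominate $X$ and $Y$, so
$$\sum_{i,j}\sqrt{h_j^\top Xh_j}\sqrt{g_i^\top Yg_i}\le\pi n/2.$$
Separating even and odd powers gives
$$\sum_k|h_j^\top C^kg_i|\le\sum_k\|(C^k)^\top h_j\|_2\big(\|C^kg_i\|_2+\|C^{k+1}g_i\|_2\big)\le2\sqrt{h_j^\top Xh_j}\sqrt{g_i^\top Yg_i}.$$
Summing over $i,j$ yields $\kappa\le\pi n$.

Finally, let $p_j=1-\epsilon^{2j}$ and take a realization of order $n$, with $C$ Schur stable, of
$$F(z)=z\prod_{j=1}^{n-1}\frac{p_j-z}{1-p_jz}=\sum_{k\ge0}h^\top C^kg\,z^{k+1}.$$
We have $F(0)=0$, and $F(1-\epsilon^{2l+1})\to(-1)^l$ as $\epsilon\to0$ for $l=0,\dots,n-1$. The sum $\sum_k|h^\top C^kg|$ bounds the variation of $F$ on $[0,1]$, so it is at least $2n-1-o(1)$. Since $|F|=1$ on the unit circle, the bounded real lemma gives (Q) for $G_w=(1-\epsilon)g$ and $H=h^\top$. Appending small multiples of $I$ to $G_w$ and $H$ gives full rank, preserves (Q), and does not decrease $\kappa$. Lemma 1 then applies. ∎

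### C. A Bounded Tube under Schur Stability

Both $E_t$ and $\hat{\mathcal Z}_t$ allow the model to change at every step, while the matrix $G_0$ in (1) is constant. We can exploit this by changing only the scalars in (7).

Let $\mathcal S\subseteq\mathcal M$ be a compact set containing $C$ and $G_0$. One may take $\mathcal M$ itself, or $C$ together with the closed-loop matrices exactly consistent with the data. Suppose that an integer $\ell\ge1$ satisfies
$$G^\ell W\subseteq\tfrac12W\qquad\text{for all }G\in\mathcal S. \tag{9}$$
Define
$$b_k=\min\Big\{a_k+\sum_{l<k}a_{k-1-l}b_l,\ \ \tfrac12b_{k-\ell}\Big\}, \tag{10}$$
omitting the second term for $k<\ell$, and set
$$\tilde{\mathcal Z}_t=c_t+\sum_{k<t}\tilde s_kC^{t-1-k}W,\qquad\tilde s_t=r_t+\sum_{k<t}b_{t-1-k}r_k.$$

**Theorem 4 (Stability of the modified tube).** If every $G\in\mathcal S$ is Schur stable, then (9) holds for some $\ell$. For every nominal trajectory, the sets $\tilde{\mathcal Z}_t$ are then uniformly bounded, and $e_t\in\tilde{\mathcal Z}_t\subseteq\hat{\mathcal Z}_t$. If some $G\in\mathcal S$ is not Schur stable, no bounded tube covers all noise sequences and all closed-loop matrices in $\mathcal S$.

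*Proof.* Powers tend to zero uniformly on a compact set of Schur stable matrices. Since $W$ is full-dimensional, this gives (9).

We claim that $\|HG^kw\|_1\le b_k$ for $G\in\mathcal S$ and $w\in W$. Assume this for smaller indices, and write
$$G^kw=C^kw+\sum_{l<k}C^{k-1-l}(G-C)G^lw.$$
By (3), $(G-C)G^lw\in b_lW$. Since $\|HC^jw'\|_1\le a_j$ for $w'\in W$, the first bound in (10) follows. The second follows from $G^kw\in\frac12G^{k-\ell}W$.

Let $\tilde e_t=e_t-c_t$. By (1) and (3), $\tilde e_0=0$ and $\tilde e_{t+1}=G_0\tilde e_t+d_t$, where
$$d_t=(G_0-C)c_t+(\Theta_0-\hat\Theta)\bar z_t+w_t-c_w\in r_tW.$$
The claim gives $\|H\tilde e_t\|_1\le\sum_{k<t}b_{t-1-k}r_k$. Hence $\tilde e_{t+1}\in C\tilde e_t+\tilde s_tW$, and so $e_t\in\tilde{\mathcal Z}_t$.

Solving (7) gives $s_t=r_t+\sum_{k<t}\hat b_{t-1-k}r_k$, where $\hat b_k=a_k+\sum_{l<k}a_{k-1-l}\hat b_l$. By induction $b_k\le\hat b_k$, so $\tilde{\mathcal Z}_t\subseteq\hat{\mathcal Z}_t$. Boundedness follows because $\sum_kb_k\le2\sum_{k<\ell}b_k$ and $C$ is Schur stable.

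For the last statement, the errors possible under a matrix $G$ fill a translate of $\sum_{k<t}G^kW$. As $W$ is full-dimensional, the diameters of these sets are bounded only if $G^k\to0$. ∎

The modified tube has the same number of generators as (7), and the same kind of linear description. Its only additional input is $\ell$, which must be certified offline. We do not claim that this can always be done efficiently.

## V. Examples

We now show that the condition $\zeta<1$ can be far from both boundedness of the error sets and (Q).

**Theorem 5 (Separation).** There are numbers $\tau_n\in(0,1]$, with $\tau_n=O(\log n/\sqrt n)$, such that the following hold for every $n\ge3$.

1. For some data and gain, the sets $E_t$ are uniformly bounded, but no invariant zonotope exists, even after the noise bound is multiplied by $\tau_n$.
2. For some data and gain, an invariant cube exists, but (Q) fails, even after the noise bound is multiplied by $\tau_n$.

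*Proof.* We will construct a family $R(\beta)=R_0+U\beta U'$ with induced norm $\|R(\beta)\|_\infty\le1$ for $|\beta|\le1$. We will also find $\mu>1$ such that no full-dimensional centered zonotope has a support function $\sigma$ with
$$\sigma(R(\beta)y)\le\mu\,\sigma(y)\qquad\text{for all }y\text{ and all }|\beta|\le\tau_n. \tag{11}$$

This suffices. The set $\mathcal M=\{R(\beta)^\top/\mu:|\beta|\le1\}$ has the form (2), its elements satisfy $\|G\|_1\le1/\mu$, and $\zeta(\mathcal M^{\tau_n})\ge1$ by Lemma 2. Pad with zero coordinates if needed, and append small multiples of $I$ to $G_w$ and $H$. This keeps $\max\|G\|_1<1$ and, by Definition 2, does not decrease $\zeta$. Lemma 1 and Theorem 1 give part 1.

The transposed set also has the form (2), and it contracts the cube. Condition (Q) is preserved by transposition, with $P^{-1}$ in place of $P$, and it fails for $\mathcal M^{\tau_n}$ by Theorem 1. This gives part 2.

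Both constructions below contradict the following property of zonotopes:
$$\max_{\omega\in\{\pm1\}^3}\sigma\Big(\sum_{j=1}^3\omega_jf_j\Big)\ge\frac12\sum_{j=1}^3\sigma(f_j). \tag{12}$$
To verify it, note that each of three independent uniform signs has correlation $1/2$ with their majority. Thus $\mathbb E|\sum_j\omega_j\alpha_j|\ge\frac12\sum_j|\alpha_j|$ for real $\alpha_j$. Summing over the generators gives (12).

**A construction for every $n\ge3$, with $\tau_n=1$.** Let $S\mathbf e_i=\mathbf e_{i+1}$ for $i<n$, and $S\mathbf e_n=-\mathbf e_1$. For a column $\beta\in[-1,1]^2$, put
$$R(\beta)=S\operatorname{diag}\big(\tfrac12\mathbf 1\mathbf 1^\top+\tfrac12\beta\,[1\ \ {-1}],\ I_{n-2}\big).$$
The first block ranges over all row-stochastic $2\times2$ matrices. Since $S^{2n}=I$, products of the $R(\beta)$ include $S^{\pm1}$, the swap of the first two coordinates, and the map that copies the first coordinate onto the second. The shift and the swap generate all signed permutations.

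Hence each of $\mathbf e_1,\mathbf e_2,\mathbf e_3$ can be mapped to each $\sum_j\omega_j\mathbf e_j$ by at most $p$ factors, for some $p$. Together, (11) and (12) force $\mu^p\ge3/2$, which fails for $\mu$ close to one.

**A construction for large $n$.** By padding, we may assume that $n=(L+1)^2$. Let $J=L(L+1)$, $p_1=L+1$ and $p_2=-L$, and consider the scalar recursion
$$\xi_t=\frac14\sum_{l=1}^2\Big[(1+\beta_{l,t})\,\xi_{t-J+p_l}+(1-\beta_{l,t})\,\xi_{t-J-p_l}\Big]. \tag{13}$$
Let $R(\beta_t)$ be its transition matrix on the states $(\xi_{t-1},\dots,\xi_{t-n})$. It has the required form, with $U=\mathbf e_1$ and $\beta_t$ a row vector, and it is row-stochastic for $|\beta_t|\le1$.

The coefficients of (13) define a random walk that moves backward in time, and $\xi_t$ is the expected value of $\xi$ at the first negative time reached from $t$. Give time $t$ the position
$$\theta(t)=\big(t/L,\ t/(L+1)\big)\in(\mathbb R/\mathbb Z)^2.$$
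With $L_1=L$ and $L_2=L+1$, a jump changes coordinate $l$ by $\pm1/L_l$ with probability $(1\pm\beta_{l,t})/4$, and leaves the other coordinate fixed. We regard entry $i$ of a vector in $\mathbb R^n$ as located at $\theta(-i)$.

*Step 1: vector fields.* For $j=1,2,3$, let $o_j=(j-2)/10$ and
$$B_+=[-0.2,0.2]\times[-0.1,0.1],\qquad Q_{j,+}=(o_j,0)+[-0.02,0.02]^2.$$
Let $B_-$ and $Q_{j,-}$ be their translates by $(0,1/2)$. Take a smooth $\chi$ on the circle that equals $1/2$ on $[-0.02,0.02]$ and vanishes outside $[-0.04,0.04]$. For $A\subseteq\{1,2,3\}$, define
$$v_A(\theta)=\Big(0,\ \sum_{j\in A}\chi(\theta_1-o_j)\Big),\qquad v_j'(\theta)=-\Lambda\big(\sin2\pi(\theta_1-o_j),\ \sin4\pi\theta_2\big).$$
The time-one flow of $v_{\{j\}}$ exchanges $Q_{j,+}$ and $Q_{j,-}$. Fix $\Lambda$ so large that the time-one flow of $v_j'$ brings $B_\pm$ within $0.01$ of the center of $Q_{j,\pm}$. These fields do not depend on $L$.

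*Step 2: the walk follows the fields.* This is the usual fluid-limit argument [18]. For a small constant $\epsilon>0$, let $k=\lfloor\epsilon^2L^2/(80\log L)\rfloor$. Given one of the fields $v$, apply
$$\beta_{l,t}=2L_l\,v_l(\theta(t))/k,\qquad 0\le t<kJ.$$
Let $\bar v$ bound the components of all the fields in absolute value, and set $\tau_n=2(L+1)\bar v/k$. Then $|\beta_t|\le\tau_n=\Theta(\log L/L)$. Denote the product of these $kJ$ transition matrices by $\Pi_A$ for $v_A$, and by $\Pi_j'$ for $v_j'$.

Row $i$ of the product is the exit distribution of the walk started at time $kJ-i$, whose position is $\theta(-i)$. Every jump has length between $J(1-1/L)$ and $J(1+1/L)$. The number of jumps is therefore always $k(1+o(1))$, and is at most $2k$ for large $L$.

Each displacement has conditional mean $v/k$, and differs from it by at most $2/L$ in each coordinate. By the maximal Azuma–Hoeffding inequality, the accumulated differences stay within $\epsilon$ in both coordinates, except with probability at most
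$$4\exp\big(-\epsilon^2L^2/(16k)\big)\le4L^{-5}.$$
Outside this event, the discrete Gronwall inequality keeps the walk within $O(\epsilon+1/k)$ of the flow, with each jump counted as time $1/k$. Fix $\epsilon$ small and take $L$ large. Then, with probability at least $1-4L^{-5}$, the walk stays within $0.005$ of the flow and ends within $0.005$ of its time-one image.

*Step 3: control of small errors.* Suppose that (11) holds with $\mu=(1+1/L)^{1/(kJ)}$. A product of at most $kJ$ admissible matrices then increases $\sigma$ by a factor of at most $1+1/L\le2$. Let $y^\star$ minimize $\sigma$ over the compact set
$$\mathcal Y=\{y:\ \|y\|_\infty\le1,\ \ y=1\text{ on }B_+,\ \ y=-1\text{ on }B_-\}.$$
We claim that
$$\sigma(y)\le O(L^4)\,\|y\|_\infty\,\sigma(y^\star)\qquad\text{for all }y. \tag{14}$$

First, $R(0)\mathbf e_i=\mathbf e_{i+1}+\alpha_i\mathbf e_1$ for $i<n$, where $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Hence $\sigma(\mathbf e_{i+1})\le\mu\sigma(\mathbf e_i)+\alpha_i\sigma(\mathbf e_1)$, and so $\sigma(\mathbf e_i)\le4\sigma(\mathbf e_1)$ for all $i$.

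Second, start (13) from $y^\star$, and consider the times $t_i=(2i-1)L-J\in[-n,-1]$ for $0\le i\le\lfloor L/4\rfloor$. For large $L$, the first is located in $B_+$ and the last in $B_-$. Thus $|\xi_{t_i}-\xi_{t_{i+1}}|\ge8/L$ for some $i$. This pair enters (13) at time $2iL$. Use $\beta=0$ before that time, and then $\beta=(0,\pm\tau_n)$. The two resulting states each have $\sigma\le2\sigma(y^\star)$, and they differ by a multiple of $\mathbf e_1$ of size at least $4\tau_n/L$. Hence $\sigma(\mathbf e_1)\le(L/\tau_n)\sigma(y^\star)$.

Summing over the coordinates gives $\sigma(y)\le(4nL/\tau_n)\|y\|_\infty\sigma(y^\star)$, which proves (14).

*Step 4: contradiction.* Let $f_j=\frac12(\Pi_\emptyset-\Pi_{\{j\}})y^\star$. Then $\|f_j\|_\infty\le1$, and Step 2 gives $f_j=\pm1+O(L^{-5})$ on $Q_{j,\pm}$. By Step 2 again, $\Pi_j'f_j$ is within $O(L^{-5})$ of $\mathcal Y$ in the maximum norm. Minimality of $y^\star$ and (14) imply
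$$\sigma(f_j)\ge\big(1-O(1/L)\big)\sigma(y^\star). \tag{15}$$

The three strips supporting the fields $v_{\{j\}}$ are at least $0.02$ apart. For any starting point, there is therefore an index $j$ such that no other strip lies within horizontal distance $0.005$. The walks driven by $v_A$ and $v_{A\cap\{j\}}$ can be coupled until the first coordinate moves by more than $0.005$. Since the fields are vertical, this has probability at most $4L^{-5}$.

For $\omega\in\{\pm1\}^3$ and $A=\{j:\omega_j=1\}$, it follows entry by entry that
$$\sum_j\omega_jf_j=\tfrac12(\Pi_{A^c}-\Pi_A)y^\star+O(L^{-5}).$$
By (14), $\sigma(\sum_j\omega_jf_j)\le(1+O(1/L))\sigma(y^\star)$ for every $\omega$. As $\sigma(y^\star)>0$, combining this with (12) and (15) gives $3/2\le1+O(1/L)$. This is false for large $L$. ∎

In part 1, every matrix in $\mathcal M$ is Schur stable. Theorem 4 therefore supplies a bounded zonotopic tube, although no invariant zonotope exists.

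## VI. Conclusion

For a given gain and full-dimensional noise, we obtained exact conditions for three forms of stability of the error zonotope. An invariant zonotope exists if and only if $\zeta(\mathcal M)<1$. The standard computed tube is bounded if and only if $\kappa<1$. A bounded zonotopic tube covering all constant models in $\mathcal M$ exists if and only if each of them is Schur stable. Open directions include the joint design of the gain and the zonotope, and the exact order of the gap in Theorem 5, part 1.
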